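# The diffeomorphic modes of linear filters with interdependent features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A filter inferred without knowledge of the noise function is determined only up to invertible transformations of its $d$-dimensional representation. Kinney and Atwal called the resulting free directions in parameter space "diffeomorphic modes." For filters that are linear in their parameters they argued that these modes are affine, setting aside features that have interdependencies. Such interdependencies are present even in polynomial regression, and they do create non-affine modes. Here we ask which transformations can arise when the signal is continuous and the features are arbitrary analytic functions. The answer depends on the largest number $n$ of functionally independent filters in the class. If $n\ge2$, every mode of a generic filter is polynomial, and every information equivalent filter is obtained from it by a polynomial bijection with constant Jacobian determinant and polynomial inverse. Volume in representation space is therefore identifiable up to one overall factor. If $n\ge\lfloor\log_2d\rfloor+4$, a single linear coordinate system makes all these transformations block triangular, with affine diagonal blocks. This threshold is sharp up to an additive constant. We also give an essentially sharp bound on the degree of a mode, and recover the affine answer under explicit hypotheses.

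## 1 Introduction

This paper concerns what unlimited data can reveal about a regression model when nothing is known about how its output is measured. The experiments we have in mind take the form

$$
\underset{\text{signal}}{S}\ \xrightarrow{\ \theta(S)\ }\ \underset{\text{representation}}{R}\ \xrightarrow{\ \pi(M|R)\ }\ \underset{\text{measurement}}{M}. \tag{1}
$$

The filter $\theta$ belongs to a known class $\Theta$, while the noise function $\pi$ is unknown. In sensory neuroscience, for instance, $S$ may be an image, $R$ a few linear or quadratic functions of that image, and $M$ a spike count.

Kinney and Atwal (2014) studied the inference of $\theta$ by maximizing the mutual information $I[R;M]$. They showed that two filters are indistinguishable in all such experiments, or "information equivalent," exactly when their representations are related by an invertible map. An infinitesimal transformation of this kind is a diffeomorphic mode. It is a direction $g$ in parameter space for which

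$$
\sum_i g^i\,\frac{\partial R}{\partial\theta^i}=h(R,\theta) \tag{2}
$$

holds for some function $h$.

Their first application was to linear filters,

$$
R=\theta(S)=\sum_{i=1}^p\theta^iF_i(S)\in\mathbb R^d, \tag{3}
$$

whose features $F_i$ may be nonlinear in $S$. They concluded that $h$ is affine in $R$, so that there are at most $d(d+1)$ modes. A footnote excludes features with complicated interdependencies.

The excluded case is easy to meet. Let $R=(P,Q)$, where $P$ is an arbitrary affine function of a high-dimensional signal and $Q$ is an arbitrary polynomial of degree at most $m$. Every map

$$
h(P,Q)=\big(a+bP,\ cQ+q(P)\big),\qquad \deg q\le m, \tag{4}
$$

is then a mode. For $m=2$ some of these are not affine, and for $m\ge3$ their number exceeds $d(d+1)=6$. Still, Eq. 4 is very special. It is polynomial, its Jacobian determinant is constant, and it is triangular. Is any of this forced by linearity in the parameters? Or can suitably chosen features produce any transformation at all?

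Earlier results treat particular features. When $R$ is a linear projection of $S$, the affine ambiguity is standard (Li, 1991; Paninski, 2003; Sharpee et al., 2004; Atwal and Kinney, 2016). Linear identifiability results for learned representations allow general features but fix the form of the noise function (Roeder et al., 2021). For scalar filters with algebraic features, the question is essentially answered by Bertini's theorem on reducible linear systems (see Kleiman, 1998). The closest work we know is that of Cukierman, Pereira and Vainsencher (2009, Section 4). They show that generic tuples of homogeneous polynomials of prescribed degrees that define the same foliation differ by a triangular polynomial automorphism. In their setting all coefficients vary freely, and the triangular form comes from the grading by degree. A general class of linear filters has no grading, may have transcendental features, and may share parameters among the components of $R$.

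We first show that two functionally independent filters are enough to force polynomial modes, constant Jacobian determinants and polynomial inverses. We then show that triangularity requires more: about $\log_2d$ independent filters suffice, and fewer do not. Finally, we treat filters whose components have separate parameters, for which a simple rank condition replaces the logarithm. Proofs are given in the appendices.

Throughout, $S$ has a probability density on a connected open subset $X$ of a Euclidean space. The features $F_i:X\to\mathbb R^d$ are real analytic. They are also linearly independent, which removes gauge freedoms. We identify $\Theta$ with their span, so a direction $g$ in parameter space is itself a filter. The symbol $\nabla$ denotes differentiation in $S$, and $\partial h$ is the Jacobian matrix of $h$ in the representation variable $r$. The *rank* of an analytic map is the largest rank of its Jacobian, which is attained outside a closed null set. Two filters are information equivalent if each representation is almost surely a Borel function of the other.

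## 2 Generic filters and independent filters

For linear filters, Eq. 2 reads $g(S)=h(\theta(S),\theta)$. Suppose $\theta$ has rank $d$. The directions that solve this equation locally form the linear space

$$
W_\theta=\big\{g\in\Theta:\ \nabla\theta^{1}\wedge\dots\wedge\nabla\theta^{d}\wedge\nabla g^{\mu}\equiv0\ \text{ for }\mu=1,\dots,d\big\}. \tag{5}
$$

Here and from now on, superscripts on a filter denote components of its output. Every global solution, even one with $h$ merely Borel, lies in $W_\theta$ (Appendix A).

We call $\theta$ *generic* if it has rank $d$ and $\dim W_\theta$ is as small as possible. Provided some filter has rank $d$, the non-generic filters form a proper algebraic subset of $\Theta$. They have to be excluded. Among scalar cubic filters, for example, the non-generic filters $S_1$ and $S_1^3$ are information equivalent.

We call filters $\theta_1,\dots,\theta_j$ *independent* if the joint map $(\theta_1,\dots,\theta_j)$ has rank $jd$. This says that their representations have a joint density; statistical independence is not required. The *independence number* $n$ of $\Theta$ is the largest number of independent filters that it contains.

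This number is large in typical applications. If each component of $R$ includes an unrestricted linear term in $S$, then $n=\lfloor\dim(S)/d\rfloor$, whatever other features are present.

## 3 Polynomial modes

When $n=1$, modes need not be polynomial. For a scalar signal with features $1$, $S$ and $e^S$, all strictly monotone filters are information equivalent. A second independent filter changes this.

**Theorem 1.** *Let $n\ge2$ and let $\theta$ be generic.*

*(a) Every $g\in W_\theta$ equals $h\circ\theta$ on all of $X$, for a unique polynomial map $h:\mathbb R^d\to\mathbb R^d$.*

*(b) The characteristic polynomial of $\partial h(r)$ does not depend on $r$. In particular, $\det\partial h$ is constant.*

*(c) A filter $g\in\Theta$ is information equivalent to $\theta$ if and only if $g\in W_\theta$ and $\det\partial h\neq0$. In that case $h$ is a bijection of $\mathbb R^d$ with a polynomial inverse.*

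Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C. We will refer to both $g$ and $h$ as the mode. Note that (c) is not a formal consequence of (b). The assertion that a constant nonzero Jacobian determinant implies a polynomial inverse is the Jacobian conjecture, whose disproof was recently reported (see the addendum to Piontkovski, 2025). Our proof uses the symmetry of information equivalence instead.

Part (c) describes the whole equivalence class, including filters far from $\theta$. Suppose that the true filter $\theta^*\in\Theta$ is generic, that $I[R^*;M]$ is finite, and that distinct representations produce distinct distributions of $M$. The set of maximally informative filters is then

$$
\Theta_I=\{h\circ\theta^*\in W_{\theta^*}:\ \det\partial h\ne0\} \tag{6}
$$

(Appendix C). This is a linear subspace with the zero set of one polynomial removed. All its members agree on ratios of volumes in representation space. They therefore agree on the ratio of the values that the density of $R$ takes at two given signals.

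Equation 4 shows that the degree of a mode cannot be bounded in terms of $d$. High degree does, however, require many parameters.

**Theorem 2.** *Let $n\ge2$. If a generic filter has a mode of degree $m$, then*

$$
p\ \ge\ \binom{n+m-1}{m}. \tag{7}
$$

*In particular, if $p<n(n+1)/2$, then all modes of a generic filter are affine and $\dim W_\theta\le d(d+1)$.*

The proof is in Appendix B. The bound is attained up to an additive term $2n$. Take $S=(x,x')\in\mathbb R^n\times\mathbb R^n$. Let $P$ be any linear form in $x$, and let $Q$ be any form of degree $m$ in $x$ plus any linear form in $x'$. This class has independence number $n$, it has $\binom{n+m-1}{m}+2n$ parameters, and $(0,P^m)$ is a mode.

## 4 Triangular modes

Split the representation into blocks, $R=(R_{(1)},\dots,R_{(s)})$. We call a map $h$ *triangular* for this splitting if

$$
h_{(j)}(R)=b_jR_{(j)}+q_j\big(R_{(1)},\dots,R_{(j-1)}\big),\qquad j=1,\dots,s, \tag{8}
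$$

where each $b_j$ is a constant matrix and each $q_j$ is a polynomial map. The case $s=1$ is the affine form proposed by Kinney and Atwal.

### 4.1 A logarithmic threshold

**Theorem 3.** *Suppose that*

$$
n\ \ge\ \lfloor\log_2d\rfloor+4. \tag{9}
$$

*There are linear coordinates on $\mathbb R^d$, and a splitting of them into blocks, in which every mode of every generic filter is triangular. The coordinates and blocks depend only on $\Theta$.*

By Theorem 1(c), the same form describes every transformation from a generic filter to an equivalent one. The first block is thus identifiable up to an affine map. Each later block is identifiable up to a linear map and the addition of a polynomial in the earlier blocks.

The proof has two steps. First, $n$ independent filters control products of Jacobians evaluated at up to $n-1$ different points (Appendix C). The classical criterion for triangularity, that of van den Essen and Hubbers (1996) for nilpotent Jacobians, involves products at $d$ different points. The second step shows that logarithmically many points are enough (Appendix D). It rests on a lemma about sets of words, which extends the exponential lower bound of Nisan (1991) for the noncommutative determinant.

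### 4.2 A mode that is not triangular

The logarithm in Eq. 9 cannot be removed, and its coefficient cannot be lowered.

**Theorem 4.** *Let $n\ge1$ and $d\ge2^{n+1}+n$. There is a class of linear filters with polynomial features and independence number $n$ in which every generic filter has a quadratic mode that is not triangular in any linear coordinates. In particular, this happens whenever $1\le n\le\lfloor\log_2d\rfloor-2$.*

The construction uses the exterior algebra, a standard source of examples in which few generators act nilpotently. Let

$$
Y=\Lambda^0\oplus\Lambda^1\oplus\dots\oplus\Lambda^n,\qquad\Lambda^j=\Lambda^j(\mathbb R^{n+1}).
$$

For $\sigma\in\mathbb R^{n+1}$ define $C(\sigma):Y\to Y$ by $C(\sigma)y=\sigma\wedge y$, where $e_1\wedge\dots\wedge e_{n+1}$ is identified with $1\in\Lambda^0$. The representation space $\mathbb R^{n+1}\oplus Y$ has dimension $2^{n+1}+n$. For larger $d$, add to $Y$ a summand on which $C$ is zero.

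A signal is a list of $n$ points $(\sigma_i,y_i)$ of representation space. Let $\Theta$ be spanned by the features

$$
(\sigma_i,0)\qquad\text{and}\qquad\big(0,\ C(\sigma_{i_1})\cdots C(\sigma_{i_l})\,y_j\big),\quad l\ge0. \tag{10}
$$

The products with $l\ge2n+1$ vanish. Indeed, at most $n$ factors carry any $\Lambda^j$ into $\Lambda^0$, and the next $n+1$ factors form a wedge product with a repeated vector. So $\Theta$ is finite dimensional. The filters $(\sigma_i,y_i)$ are independent and $\dim(S)=nd$, so the independence number is $n$.

The class $\Theta$ is closed under composition with

$$
h(\sigma,y)=\big(0,\ C(\sigma)y\big), \tag{11}
$$

so $h$ is a mode of every generic filter. Suppose $h$ were triangular in some linear coordinates. Since $\partial h(0)=0$, all the $b_j$ would vanish, and every product of Jacobians of $h$ would be nilpotent. But $\partial h(\sigma,0)$ acts on $Y$ as $C(\sigma)$, and $C(e_1)\cdots C(e_{n+1})$ fixes $1\in\Lambda^0$. This proves Theorem 4.

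### 4.3 Separately parametrized components

The last example shares parameters among the components of $R$. Suppose instead that each component $R^\mu$ is chosen freely from its own space $U_\mu$ of scalar features, so that $\Theta=U_1\times\dots\times U_d$. For a set $I$ of components, let $\rho(I)$ be the rank of the map formed by all the features of the spaces $U_\mu$ with $\mu\in I$.

Filters of rank $d$ can exist only if $\rho(I)\ge|I|$ for every $I$. If equality holds for some $I$, then every parameter of those components solves Eq. 2 locally. Outside this degenerate case no assumption on $n$ is needed (Appendix E).

**Theorem 5.** *Suppose that $\rho(I)>|I|$ for every nonempty $I$. Then the conclusions of Theorems 1 and 3 hold, with blocks made of the original components of $R$.*

*If moreover all the $U_\mu$ equal one space $U$, then every mode of a generic filter is affine. The number of modes is $d(d+1)$ if $U$ contains the constants, and $d^2$ otherwise.*

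For algebraic features, the second statement is a form of the classical fact that a general linear section of a nondegenerate variety is nondegenerate.

## 5 Discussion

The affine description of diffeomorphic modes is correct for generic filters in two broad situations. One is when all components draw on a common feature space of rank greater than $d$. The other is when there are fewer than $n(n+1)/2$ parameters. Outside these situations it can fail, but the failure is tightly constrained. Once $n\ge2$, no choice of analytic features gives a generic filter an exponential, logarithmic or sigmoidal mode, or one that rescales volume unevenly.

This tells us what can be reported after maximizing mutual information. Density ratios of the representation are meaningful as soon as $n\ge2$. Under Eq. 9, so is the affine geometry of the first block, and that of each later block when the earlier ones are held fixed. Equation 9 is a mild requirement: thirteen independent filters suffice for every $d<1024$.

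Two limitations remain. Theorems 3 and 4 locate the threshold for triangularity only up to an additive constant, leaving at most five values of $n$ undecided for each $d$. Also, the arguments differentiate with respect to the signal, so they do not apply to finite signal spaces such as DNA sequences of fixed length.

## Appendix A: mode fields

**Lemma 1.** *Let $f$ and $g$ be analytic maps on $X$. If $g=\varphi\circ f$ almost surely for a Borel map $\varphi$, then $(f,g)$ has the same rank as $f$.*

*Proof.* Let $f$ have rank $\rho$, and suppose that $(f,g^\mu)$ has rank $\rho+1$. Almost every point lies in a coordinate box in which $f$ depends only on the first $\rho$ coordinates and $g^\mu$ is the next coordinate. The Borel set $\{g=\varphi\circ f\}$ meets each line in that next direction at most once. By Fubini's theorem it is null in the box, and hence in $X$. This is impossible because $S$ has a density. ∎

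A *mode field* is a polynomial map $\theta\mapsto g_\theta$ from $\Theta$ to itself with $g_\theta\in W_\theta$ for all $\theta$. Here Eq. 5 defines $W_\theta$ for filters of any rank.

**Lemma 2.** *Let $\theta_0$ be generic and $g_0\in W_{\theta_0}$. There is a mode field of degree at most $dp$ with $g_{\theta_0}=g_0$.*

*Proof.* The wedge products in Eq. 5 lie in a fixed finite-dimensional space. So $W_\theta$ is the kernel of a matrix with $p$ columns whose entries are homogeneous polynomials of degree $d$ in $\theta$. Its largest rank $\rho$ is attained at $\theta_0$. Choose a $\rho\times\rho$ minor $\delta(\theta)$ that is nonzero there.

Wherever $\delta\ne0$, a unique kernel vector agrees with $g_0$ in the $p-\rho$ columns outside this minor. Multiply it by $\delta(\theta)/\delta(\theta_0)$. By Cramer's rule the result is polynomial of degree at most $d\rho$. By continuity it lies in the kernel for every $\theta$. ∎

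The same matrix shows that the generic filters form a Zariski open set that is invariant under nonzero rescaling.

## Appendix B: polynomiality

**Lemma 3.** *Let $n\ge2$. For each mode field $g$ of degree at most $K$, there is a unique polynomial map $h_g(r,\theta)$ such that*

$$
g_\theta(S)=h_g(\theta(S),\theta)\qquad\text{for all }\theta\in\Theta,\ S\in X. \tag{12}
$$

*Its degree is at most $K$.*

*Proof.* Choose $\theta_0,\theta_1$ and $S_0$ so that the Jacobian of $(\theta_0,\theta_1)$ has rank $2d$ at $S_0$. Put $r_0=\theta_0(S_0)$.

The map $(\theta,S)\mapsto(\theta(S),\theta)$ is a submersion near $(\theta_0,S_0)$. The kernel of its derivative consists of the vectors $(0,v)$ with $\nabla\theta(S)v=0$. Since $g_\theta\in W_\theta$, these also satisfy $\nabla g_\theta(S)v=0$. By the rank theorem, Eq. 12 holds near $(\theta_0,S_0)$ for an analytic map $h$ defined near $(r_0,\theta_0)$.

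Take $S$ near $S_0$ with $\theta_0(S)=r_0$, and take any $\eta\in\Theta$. For small $t$, linearity in the parameters gives

$$
h\big(r_0+t\eta(S),\ \theta_0+t\eta\big)=g_{\theta_0+t\eta}(S). \tag{13}
$$

The right side is a polynomial in $t$ of degree at most $K$. So every homogeneous Taylor term of $h$ at $(r_0,\theta_0)$ of degree greater than $K$ vanishes at the vector $(\eta(S),\eta)$.

These vectors fill an open set. Indeed, by independence, the map $(S,\eta)\mapsto(\eta(S),\eta)$, with $S$ restricted to the level set $\theta_0(S)=r_0$, is a submersion at $(S_0,\theta_1)$. The Taylor terms in question therefore vanish identically, and $h$ is a polynomial of degree at most $K$.

Equation 12 now extends to all of $\Theta\times X$ by analytic continuation. Uniqueness holds because the points $(\theta(S),\theta)$ contain an open set. ∎

Lemmas 2 and 3 give Theorem 1(a), with a degree bound that is the same for all generic filters. Uniqueness at a given generic $\theta$ holds because its image has interior points.

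*Proof of Theorem 2.* Extend the mode to a mode field $g$. The degree of $h_g$ in $r$ is at least $m$. Since the bound increases with $m$, we may assume that it equals $m$.

Choose independent filters $\theta,\theta_1,\dots,\theta_{n-1}$ such that $h_g(\cdot,\theta)$ has degree $m$. This is possible because both conditions are nonempty and Zariski open. Choose $S_0$ where their joint Jacobian has full rank, and where the Taylor terms $H_0,\dots,H_m$ of $h_g(\cdot,\theta)$ at $r_0=\theta(S_0)$ are all nonzero. On the level set $\theta(S)=r_0$, the values $y_i=\theta_i(S)$ jointly fill an open set, and

$$
g_{\theta+\sum t_i\theta_i}(S)=h_g\Big(r_0+\sum t_iy_i,\ \theta+\sum t_i\theta_i\Big).
$$

Compare coefficients of $t^\alpha$ for $|\alpha|\le m$. On the left, the coefficient is a filter in $\Theta$. On the right, it is a polynomial in $y$ of degree at most $|\alpha|$, whose part of degree $|\alpha|$ is the coefficient of $t^\alpha$ in $H_{|\alpha|}(\sum t_iy_i)$. That part is homogeneous of degree $\alpha_i$ in each $y_i$. It is nonzero, as one sees by setting all the $y_i$ equal. These filters are therefore linearly independent, and there are $\binom{n+m-1}{m}$ of them. ∎

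## Appendix C: Jacobians and inverses

For a mode field $g$, write $B_g(r,\theta)=\partial h_g(r,\theta)$.

**Lemma 4.** *Let $1\le j\le n-1$. Fix a noncommutative polynomial in matrices $B_g(r_i,\theta_i)$, where $1\le i\le j$ and $g$ ranges over mode fields. For all $\theta_1,\dots,\theta_j$, the characteristic polynomial of its value is independent of $r_1,\dots,r_j$.*

*Proof.* Let $A_g(\theta):\Theta\to\Theta$ be the derivative of $\theta\mapsto g_\theta$. Differentiating Eq. 12 in the parameter direction $\eta$ gives

$$
\big(A_g(\theta)\eta\big)(S)=B_g(\theta(S),\theta)\,\eta(S)+\frac{\partial h_g}{\partial\theta}(\theta(S),\theta)\,\eta .
$$

Now differentiate in $S$ along a vector $v$ with $\nabla\theta(S)v=0$. Functions of $\theta(S)$ have zero derivative in this direction, so

$$
\nabla\big(A_g(\theta)\eta\big)(S)\,v=B_g(\theta(S),\theta)\,\nabla\eta(S)\,v. \tag{14}
$$

Take independent filters $\theta_1,\dots,\theta_{j+1}$ and a signal $S$ at which their joint Jacobian has full rank. Choose $v_1,\dots,v_d$ with $\nabla\theta_i(S)v_\mu=0$ for $i\le j$ and $\nabla\theta_{j+1}(S)v_\mu=e_\mu$. The linear map

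$$
J:\Theta^d\to\mathbb R^d,\qquad J(\eta_1,\dots,\eta_d)=\sum_\mu\nabla\eta_\mu(S)\,v_\mu, \tag{15}
$$

is surjective. By Eq. 14,

$$
J\circ A_g(\theta_i)^{\oplus d}=B_g(\theta_i(S),\theta_i)\circ J
$$

for all $g$ and all $i\le j$. Every complex eigenvalue of our polynomial in the $B$'s is therefore an eigenvalue of the same polynomial in the $A$'s. The latter eigenvalues form a finite set that does not depend on $S$.

As $S$ varies, $(\theta_1(S),\dots,\theta_j(S))$ fills an open set. The coefficients of the characteristic polynomial are polynomials in $r_1,\dots,r_j$ that take finitely many values on this set. They are therefore constant in these variables.

This proves the claim for a nonempty open set of $(\theta_1,\dots,\theta_j)$. The claim is a polynomial identity, so it holds for all of them, including those with repeated entries. ∎

The case $j=1$ gives Theorem 1(b).

*Proof of Theorem 1(c).* If $g$ is equivalent to $\theta$, Lemma 1 applied in both directions shows that $(\theta,g)$ and $g$ both have rank $d$. So $g\in W_\theta$ and $\det\partial h\ne0$.

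Conversely, let $g=h\circ\theta$ with $\det\partial h\ne0$. Put $h_t(r)=h(r)+tr$, so that $g+t\theta=h_t\circ\theta$. For $t\ne0$ this filter is a multiple of $\theta+g/t$, so it is generic for all but finitely many $t$.

For such $t$ the pair $(g+t\theta,\theta)$ has rank $d$, and so $\theta\in W_{g+t\theta}$. By part (a), $\theta=k_t\circ(g+t\theta)$ for a polynomial map $k_t$ whose degree has a bound $K$ independent of $t$. Thus $k_t\circ h_t$ is the identity on the image of $\theta$, and hence everywhere.

For small $t$, the map $h_t$ has a local inverse near $h_t(0)=h(0)$, jointly analytic in $t$ and its argument. For small $t\ne0$ this inverse is $k_t$, so its Taylor coefficients of order greater than $K$ vanish. By continuity they also vanish at $t=0$. The local inverse of $h$ is therefore a polynomial $k$. The identities $k\circ h=\mathrm{id}$ and $h\circ k=\mathrm{id}$ hold on open sets, and hence everywhere. ∎

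*Proof of Eq. 6.* Filters equivalent to $\theta^*$ maximize information. Conversely, let $\theta$ maximize it. Equality in the data processing inequality says that $M$ is conditionally independent of $S$ given $R$. So $\pi(\cdot|R^*)$ is almost surely a Borel function of $R$. The same is then true of $R^*$, because an injective Borel map between standard Borel spaces has a Borel left inverse. By Lemma 1, $(\theta,\theta^*)$ has the same rank as $\theta$, and this rank must be $d$. Hence $\theta\in W_{\theta^*}$ and $\det\partial h\ne0$. ∎

## Appendix D: triangular form

We begin with the combinatorial step. Let $T$ be a finite set of *colors*. Consider an alphabet made of uncolored letters together with letters $(a,c)$, where $a$ ranges over some set and $c\in T$ is the color. Permutations of $T$ act on words. A word is *full* if every color occurs in it. The following lemma produces a triangular version of the fooling sets used in automata theory.

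**Lemma 5.** *Let $L$ be a nonempty set of full words that is invariant under permutations of $T$. There are $2^{|T|}$ pairs of words $(u_i,v_i)$ such that $u_iv_i\in L$ for all $i$, and $u_iv_j\notin L$ whenever $i<j$.*

*Proof.* We use induction on $|T|$. If $T$ is empty, any splitting of any word of $L$ will do. Otherwise define

$$
\begin{aligned}
\mathcal P&=\{x:\ xw\in L\text{ implies that }w\text{ is full}\},\\
\mathcal Q&=\{y:\ x\in\mathcal P\text{ and }xwy\in L\text{ imply that }w\text{ is full}\}.
\end{aligned}
$$

Both sets are permutation invariant. Both contain the empty word, and neither contains a word of $L$.

Reading a word of $L$ from the left, we find $x\in\mathcal P$ and a letter $\alpha$ with $x\alpha\notin\mathcal P$. So $x\alpha w\in L$ for some $w$ that is not full, although $\alpha w$ is full. Thus $\alpha$ has a color $c$ that is absent from $w$.

Reading from the right, we find $y\in\mathcal Q$ and a letter $\beta$ with $\beta y\notin\mathcal Q$. So $x'w'\beta y\in L$ for some $x'\in\mathcal P$ and some $w'$ that is not full, although $w'\beta$ is full. After permuting colors in this second word, we may assume that $\beta$ also has color $c$.

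Among words with no letter of color $c$, define

$$
\begin{aligned}
L_1&=\{w:\ xw\beta y\in L\text{ for some }x\in\mathcal P,\ y\in\mathcal Q\text{ and }\beta\text{ of color }c\},\\
L_2&=\{w:\ x\alpha w\in L\text{ for some }x\in\mathcal P\text{ and }\alpha\text{ of color }c\}.
\end{aligned}
$$

We have just seen that both are nonempty. Both are invariant under permutations of $T\setminus\{c\}$. By the definitions of $\mathcal Q$ and $\mathcal P$, their words contain every color of $T\setminus\{c\}$. The induction hypothesis gives $2^{|T|-1}$ pairs for each.

Replace each pair $(u,v)$ for $L_1$ by $(xu,v\beta y)$, where $x,\beta,y$ witness $uv\in L_1$. Replace each pair $(u,v)$ for $L_2$ by $(x\alpha u,v)$, where $x,\alpha$ witness $uv\in L_2$. Within each family, the required properties follow from the definitions of $L_1$ and $L_2$.

List the first family before the second. A left word from the first followed by a right word from the second has the form $xuv$, where $x\in\mathcal P$ and $uv$ lacks the color $c$. Such a word is not in $L$. ∎

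*Proof of Theorem 3.* Put $k=n-3$, so that $2^k>d$. Call a pair $z=(r,\theta)$ a *point*. Fix a maximal chain of subspaces of $\mathbb R^d$ invariant under all the matrices $B_g(z)$. We will show that every difference

$$
N=B_{g_0}(r,\theta)-B_{g_0}(r',\theta), \tag{16}
$$

with $g_0$ a mode field, acts as zero on each successive quotient of the chain. In adapted coordinates, all the $B_g(r,\theta)$ are then block triangular with diagonal blocks independent of $r$. Integration gives Eq. 8, and Lemma 2 shows that this covers every mode of every generic filter.

Fix $N$. By a *product* we mean a finite product, possibly empty, of copies of $N$ and matrices $B_g(z)$. It is *admissible* if its factors $B_g(z)$ involve at most $k$ distinct points.

*Step 1: an admissible product with at least $d$ factors $N$ is zero.* Fix $z_1,\dots,z_k$. Let $\mathcal A$ be the unital algebra generated by $N$ and all the $B_g(z_i)$. For $P\in\mathcal A$, the matrix $NP$ is a noncommutative polynomial in Jacobians at $k+2=n-1$ points. By Lemma 4, its trace is unchanged if we replace $r'$ by $r$. Hence $\operatorname{tr}(NP)=0$.

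Every element of the ideal of $\mathcal A$ generated by $N$ thus has trace zero. So do its powers, and it is therefore nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is strictly triangular in some basis (Radjavi and Rosenthal, 2000). Any product of $d$ elements of this ideal is therefore zero.

*Step 2: a chain of subspaces.* Let $E$ be one of the successive quotients. Its only subspaces invariant under all the $B_g(z)$ are $0$ and $E$. Fix a nonzero linear functional $\xi$ on $E$, and set

$$
E_l=\{e\in E:\ \xi Pe=0\text{ for every admissible product }P\text{ with at least }l\text{ factors }N\}.
$$

Then $E_0\ne E$, $E_d=E$, and $NE_{l+1}\subseteq E_l$. If every $E_l$ is invariant, there is an $l$ with $E_l=0$ and $E_{l+1}=E$, and so $N=0$ on $E$. It remains to prove invariance.

*Step 3: each $E_l$ is invariant.* Suppose that $e\in E_l$ but $e'=B_g(z)e\notin E_l$. Let $l'$ be the largest number of factors $N$ in an admissible product $P$ with $\xi Pe'\ne0$. Then $l\le l'<d$.

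Use the alphabet consisting of the uncolored letter $N$ and the letters $(a,i)$, where $a$ is a mode field and $i\in\{1,\dots,k\}$ is the color. Given $\mathbf z=(z_1,\dots,z_k)$, let $w(\mathbf z)$ be the admissible product obtained from a word $w$ by replacing each $(a,i)$ with $B_a(z_i)$. Let $L$ be the set of words with exactly $l'$ letters $N$ for which the polynomial

$$
\mathbf z\mapsto\xi\,w(\mathbf z)\,e'
$$

is not identically zero.

The set $L$ is nonempty and permutation invariant. Its words are full. Indeed, if $w$ omits a color, then $w(\mathbf z)B_g(z)$ is admissible and has at least $l$ factors $N$, so $\xi\,w(\mathbf z)B_g(z)e=0$.

Take the $2^k$ pairs given by Lemma 5. Choose $\mathbf z$ so that all the diagonal entries of the matrix

$$
G_{ij}=\xi\,u_i(\mathbf z)\,v_j(\mathbf z)\,e'
$$

are nonzero. If $u_i$ has more letters $N$ than $u_j$, then $u_iv_j$ has more than $l'$ of them, and $G_{ij}=0$. If they have equally many and $i<j$, then $u_iv_j$ has exactly $l'$ of them and is not in $L$, so again $G_{ij}=0$.

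Order the indices by decreasing number of letters $N$ in $u_i$, breaking ties by the original order. Then $G$ is triangular with nonzero diagonal, and has rank $2^k$. But $G$ pairs functionals on $E$ with vectors of $E$, so its rank is at most $\dim E\le d<2^k$. This contradiction completes the proof. ∎

## Appendix E: separately parametrized components

We use the theorem of Rado (1942) in the following form. Given finitely many subspaces of a vector space, one can choose linearly independent vectors, one from each, if and only if every $j$ of the subspaces span a space of dimension at least $j$, for each $j$.

Choose a signal at which all the ranks $\rho(I)$ are attained. Apply Rado's theorem to the spaces of gradients of $U_1,\dots,U_d$ at this signal, with the $\mu$th space listed twice. It shows that the condition

$$
\nabla\theta^1\wedge\dots\wedge\nabla\theta^d\wedge\nabla u\ne0\ \text{ at }S,\quad\text{for some }u\in U_\mu, \tag{17}
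$$

holds for some $(\theta,S)$. By analyticity, it holds simultaneously for all $\mu$ on a dense open set $\Omega\subseteq\Theta\times X$.

*Polynomiality.* Let $g$ be a mode field of degree at most $K$. Fix $(\theta_0,S_0)\in\Omega$, and construct the local analytic map $h$ as in Lemma 3. The $u$ that fail Eq. 17 at this point form a proper subspace of $U_\mu$. So each $U_\mu$ has a basis whose members all satisfy Eq. 17 near $(\theta_0,S_0)$.

For such a basis element $u$, put $\eta=ue_\mu\in\Theta$. For $(\theta,S)$ near $(\theta_0,S_0)$, consider

$$
\phi(\alpha,\beta)=h\big(\theta(S)+\alpha e_\mu,\ \theta+\beta\eta\big).
$$

As in Eq. 13, $\phi$ is a polynomial of degree at most $K$ on each line $\alpha=u(S')\beta$, where $S'$ is near $S$ and $\theta(S')=\theta(S)$. By Eq. 17, the slopes of these lines fill an interval. So the Taylor terms of $\phi$ of degree greater than $K$ vanish.

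The derivatives of $h$ of order $K+1$ along $(e_\mu,0)$ and along $(0,\eta)$ therefore vanish on an open set. These directions form a basis of $\mathbb R^d\times\Theta$. Hence $h$ is a polynomial of degree at most $(d+p)K$, and Eq. 12 holds everywhere.

*Jacobians.* At $(\theta,S)\in\Omega$, choose $v_\mu$ with $\nabla\theta(S)v_\mu=0$ and $\nabla u(S)v_\mu=1$ for some $u\in U_\mu$. The map $J$ of Eq. 15 is then surjective, so the proof of Lemma 4 applies with $j=1$. This case of Lemma 4, together with polynomiality and a uniform degree bound, is all that the proof of Theorem 1 uses.

*Triangularity.* If $g$ is a mode field, so is $g^\mu e_\mu$, and the corresponding Jacobian vanishes outside row $\mu$. Draw an arrow $\mu\to\nu$ if $\partial h_g^\mu/\partial r^\nu\not\equiv0$ for some mode field $g$.

Consider a directed cycle $\mu_1\to\dots\to\mu_l\to\mu_{l+1}=\mu_1$, with arrows witnessed by $g_1,\dots,g_l$. The trace of the product of the corresponding one-row Jacobians is

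$$
\prod_{i=1}^l\frac{\partial h_{g_i}^{\mu_i}}{\partial r^{\mu_{i+1}}}(r,\theta).
$$

This polynomial is nonzero. By the case $j=1$ of Lemma 4, it has degree zero in $r$. Each factor therefore has degree zero in $r$.

Every arrow within a strongly connected component of the graph lies on a cycle, and its witness was arbitrary. Take these components as blocks, ordered so that arrows between different blocks point to earlier ones. This gives Eq. 8.

Finally, suppose all the $U_\mu$ equal $U$. Then $\theta\mapsto\theta^\nu e_\mu$ is a mode field for all $\mu$ and $\nu$. There is thus only one block, and every mode has the form $a+bR$. Every matrix $b$ occurs. Every vector $a$ occurs if $U$ contains the constants, and only $a=0$ occurs otherwise. This proves Theorem 5. ∎
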